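# A Sharp Communication Threshold for Invariant Federated Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient masking in federated learning (FL) rests on the hypothesis that a server can separate invariant from spurious features by checking, coordinate by coordinate, whether its clients agree. We determine when this is possible with little communication. The setting is a fixed number of clients with smooth strongly convex losses on $\mathbb R^d$. Each coordinate of the target predictor is either stationary for every client, or is zero and has client gradients that disagree. We allow any closed, symmetric, scale-free notion of disagreement that has nonempty interior and excludes unanimity. We allow any class of Hessians preserved by rotations, direct sums and relabeling of clients. These two choices have explicit indices $\theta$ and $\kappa$.

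If $\theta\kappa<1$, a simple masked averaging rule converges linearly to the target and reaches constant accuracy with $O(d)$ bits. If $\theta\kappa\ge1$, then after an arbitrarily small enlargement of the Hessian class, every interactive protocol needs $\Omega(d^2)$ bits in the worst case, for infinitely many $d$. This bound is unconditional. It holds for Gaussian linear regressions whose target is unique and can be estimated centrally from $O(d)$ samples. The same threshold governs polynomial-time solvability unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 1 Introduction

In federated learning, clients train a shared model while keeping their data local (McMahan et al., 2017). Their distributions usually differ. Most theory treats this heterogeneity as an obstacle to minimizing the average loss. Work on out-of-distribution (OOD) generalization treats it as evidence: a relation that holds in every environment may be causal, while one that varies is spurious (Peters et al., 2016; Arjovsky et al., 2019).

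Tenison et al. (2023) brought the second view to FL with gradient masked averaging (GMA), which damps the coordinates on which client updates disagree in sign. Their aim is to learn the invariant mechanism at the communication cost of ordinary averaging. Their analysis concerns stationary points of the average loss, under an assumption that the mask is independent of the gradients. They note that it does not explain the gains they observe, and they suggest studying masks that use magnitudes.

This leaves two questions. When can a mask recover the invariant predictor? And when masks fail, could a more elaborate federated method succeed at a similar cost?

We answer both for smooth strongly convex losses whose invariant features are coordinates of the model. One threshold separates the assumptions under which a simple mask succeeds from those under which no protocol with subquadratic communication does. The failure persists when the target is identifiable with a margin independent of the dimension.

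**Our Contributions** are the following.

- We introduce dispersion masked averaging (DMA). Below the threshold $\theta\kappa=1$, it converges linearly to the invariant predictor, with no independence or distributional assumption on the features.
- At and above the threshold, and for any enlargement of the Hessian class, we prove that constant accuracy requires $\Omega(d^2)$ bits in the worst case. For quadratic losses this is the cost of sending the Hessians. We also prove computational hardness at the same threshold.
- We compute the threshold for sign agreement. Below it, DMA needs only $O(\log(1/\xi))$ sampled clients per round to reach error $\xi$, whatever the dimension and the population size.

## 2 Related Work

**Federated Learning.** For strongly convex losses, the average loss can be minimized with communication nearly linear in $d$ (Korhonen & Alistarh, 2021). Similarity of client Hessians is a standard assumption in this literature (Karimireddy et al., 2020), and our index $\kappa$ is a normalized form of it. Sign masks originate in Parascandolo et al. (2020), and Shahtalebi et al. (2021) added gradient magnitudes. These masks and GMA act on the update. DMA acts on the averaged model. It is an iterative soft-thresholding method (Daubechies et al., 2004) whose threshold is set by the clients.

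**Out of Distribution Generalization.** Fan et al. (2024) estimate an invariant linear predictor by penalizing each environment's gradient on the support of the model, using exhaustive search. Our residual adapts this idea. Efficient methods are known under additive interventions (Rothenhäusler et al., 2019; Wang et al., 2024) and in latent Gaussian models (Chen et al., 2021).

The closest work is Gu et al. (2025). They show that finding a linear invariant predictor is NP-hard, and they propose a weighted $\ell_1$ penalty that succeeds under additional low-dimensional structure. Their identification condition differs from ours, so neither hardness theorem contains the other. We obtain an exact boundary, a matching algorithm, and a lower bound that needs no complexity assumption.

**Lower Bounds.** Quadratic memory or one-way communication bounds for linear problems appear in Dagan et al. (2019) and Sharan et al. (2019). We need unrestricted interaction and constant-size gaps. Our proof borrows the device of stopping when a likelihood ratio first becomes large from Raz (2017) and Garg et al. (2018). It uses robust linear independence as in Marsden et al. (2022). Turning a small failure of one algorithm into hardness for all algorithms follows the pattern of Raghavendra (2008).

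## 3 Methods

### 3.1 Federated Invariant Learning

There are $N\ge2$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. We write $|\cdot|$ for the Euclidean or operator norm. For numbers or vectors $v_1,\dots,v_N$, let $\bar v$ be their mean and let
$$\operatorname{sd}(v_n)=\Big(\frac1N\sum_n|v_n-\bar v|^2\Big)^{1/2}.$$
The clients' gradients at coordinate $j$ form the vector $g_j(w)=(\partial_jF_n(w))_{n\le N}$.

Fix a set $K\subset\mathbb R^N$ of vectors that count as disagreement. We call $w$ an **invariant predictor** if every coordinate satisfies one of the following:

- $g_j(w)=0$, so that all clients are content with the weight $w_j$;
- $w_j=0$ and $g_j(w)\in K$, so that the feature is unused and the clients disagree about it.

Equivalently, every pair $(w_j,g_j(w))$ lies in $\mathcal P=(\mathbb R\times\{0\})\cup(\{0\}\times K)$. In a linear causal model with squared loss, the direct causes satisfy the first condition at the causal coefficients. The second condition is the masking hypothesis about the other features.

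The main example is sign disagreement. For $\tau\in[0,1)$ with $(1-\tau)N/2$ an integer, let $K_\tau$ consist of the vectors with at least $(1-\tau)N/2$ nonnegative entries and at least that many nonpositive entries. It contains every vector whose GMA agreement score is at most $\tau$.

The **residual** measures the violation of invariance:
$$r(w)^2=\sum_j\operatorname{dist}\big((w_j,g_j(w)),\mathcal P\big)^2 .$$
Thus $r=\min_S r_S$, where $S$ ranges over sets of coordinates and
$$r_S(w)^2=\sum_{j\in S}|g_j(w)|^2+\sum_{j\notin S}\big(w_j^2+\operatorname{dist}(g_j(w),K)^2\big).$$

In a **protocol**, each client knows its own loss or data distribution exactly. Clients write bits on a public board, with any number of rounds, shared randomness and unlimited computation. The server computes an estimate from the board. The cost is the worst-case total number of bits. This model includes every finite-precision aggregation rule, with any number of local steps.

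### 3.2 Dispersion Masked Aggregation

Masking the update does not suffice to find an invariant predictor. Take $d=1$ and $F_n(w)=\frac12(w-c_n)^2$ with $c=(-1,2,2)$. The invariant predictor for $K_{1/3}$ is $0$. On the interval $(-1,2)$ the agreement score is $1/3$. With small steps, FedAvg and GMA therefore move from $0$ to the pooled minimizer $1$. A hard mask with threshold above $1/3$ freezes every point of the interval.

A weight that is already spurious has to be removed, so we apply the mask to the model.

> **Algorithm 1: DMA** with step size $\eta$ and parameter $\theta$
>
> For $t=0,1,2,\dots$:
> 1. Each participating client returns $w^n=w_t-\eta\nabla F_n(w_t)$.
> 2. The server computes the coordinatewise mean $\bar w$ and standard deviation $s$ of these models.
> 3. It sets $\tilde m_j=(1-\theta s_j/|\bar w_j|)_+$, with $\tilde m_j=0$ if $\bar w_j=0$.
> 4. It sets $w_{t+1}=\tilde m\odot\bar w$.

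The server needs only the sums of the local models and of their squares. Each coordinate is updated by $w_j\leftarrow\psi(w_j,g_j(w))$, where
$$\psi(a,g)=\operatorname{sign}(a-\eta\bar g)\,\big(|a-\eta\bar g|-\eta\theta\operatorname{sd}(g)\big)_+ .$$
All clients participate until Section 5.2.

## 4 Method Analysis

**Assumption 1 (Disagreement).** The set $K$ is closed and is preserved by positive scaling and by permutations. It has nonempty interior and contains no nonzero constant vector. Its index is
$$\theta=\max_{g\in K\setminus\{0\}}\frac{|\bar g|}{\operatorname{sd}(g)}\in(0,\infty).$$
The maximum exists by compactness.

**Assumption 2 (Curvature).** The class $\mathcal H$ is a nonempty family of tuples $(H_1,\dots,H_N)$ of symmetric matrices with eigenvalues in $[\mu,L]$, where $\mu>0$. The matrices in a tuple have a common size, which may vary between tuples. The class is closed under simultaneous orthogonal conjugation, direct sums and permutations of the clients. Its index is
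$$\kappa=\sup_{H\in\mathcal H,\ |u|=1}\frac{\operatorname{sd}(H_nu)}{\langle u,\bar Hu\rangle}.$$

A problem is *in* $\mathcal H$ if its losses are $C^2$ and their Hessians form a tuple of $\mathcal H$ at every point. For $0<\varepsilon<\mu$, let $\mathcal H^\varepsilon$ consist of the symmetric tuples within operator distance $\varepsilon$, client by client, of a member of $\mathcal H$. It also satisfies Assumption 2, and its index is at most $(\kappa\mu+\varepsilon)/(\mu-\varepsilon)$.

**Assumption 3 (Well-posedness).** A problem is *normalized* if it has an invariant predictor $w^*$ with $|w^*|\le1$ and $|\nabla F_n(w^*)|\le1$ for all $n$. It is *$\Lambda$-well-posed* if, in addition,
$$|w-w^*|\le\Lambda\,r(w)\qquad\text{for all }w.$$

Well-posedness makes $w^*$ unique and centrally learnable. Suppose we have approximate losses whose gradients are within $e$ of the true ones on the unit ball. The two residuals then differ by at most $\sqrt N e$ there. Minimizing the approximate residual over the ball gives error at most $2\Lambda\sqrt N e$.

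For Gaussian regression with bounded covariances, standard covariance estimation therefore gives error $\xi$ from $O(d/\xi^2)$ samples per client. For quadratic losses, rounding the Hessians to an operator-norm net and the linear terms to a Euclidean net gives a protocol with $O(d^2\log(1/\xi))$ bits.

**Theorem 1 (Threshold).** Fix $N$, $K$ and $\mathcal H$ satisfying Assumptions 1 and 2.

**(a)** Suppose $\theta\kappa<1$. Put $\gamma=1-\theta\kappa$ and $\eta=\gamma/L$. On every problem in $\mathcal H$ that has an invariant predictor $w^*$, that predictor is unique, and DMA satisfies
$$|w_t-w^*|\le\Big(1-\frac{\gamma^2\mu}{2L}\Big)^t|w_0-w^*| .$$
Normalized problems are automatically well-posed, with $\Lambda$ independent of $d$. They can be solved to accuracy $\xi\le1/2$ with $O(d\log^2(1/\xi))$ bits. The same holds for $\mathcal H^\varepsilon$, with its own constants, when $\varepsilon$ is small.

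Suppose instead that $\theta\kappa\ge1$, and let $0<\varepsilon<\mu$. There are constants $\Lambda,\xi,c>0$ for which the following hold.

**(b)** For infinitely many $d$, every protocol of cost at most $cd^2$ has error greater than $\xi$, with probability at least $1-e^{-cd}$, on some $\Lambda$-well-posed problem in $\mathcal H^\varepsilon$. The problem can be taken to be a Gaussian linear regression in which the law of the response, given the features used by $w^*$, is the same for all clients.

**(c)** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized polynomial-time algorithm reaches error $\xi$ with probability $2/3$ on all $\Lambda$-well-posed quadratic problems in $\mathcal H^\varepsilon$. Here the algorithm receives every client's coefficients to accuracy $2^{-d}$.

Constants may depend on $N,K,\mathcal H,\varepsilon$, but never on $d$. By (b), a method that sends $O(d)$ bits per round needs $\Omega(d)$ rounds on the hard side of the threshold.

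### 4.1 Convergence Below the Threshold

**Lemma 2 (Mask stability).** We have $\psi(a,g)=a$ on $\mathcal P$. For all arguments,
$$|\psi(a,g)-\psi(a',g')|\le|a-a'-\eta(\bar g-\bar g')|+\eta\theta\operatorname{sd}(g-g').$$

*Proof.* If $g=0$, then $\psi(a,g)=a$. If $a=0$ and $g\in K$, then $|\bar g|\le\theta\operatorname{sd}(g)$, so $\psi(a,g)=0$. Soft thresholding is 1-Lipschitz in its argument and in its threshold, and $\operatorname{sd}$ is a seminorm. ∎

*Proof of Theorem 1(a).* Let $u=w-w^*\neq0$, and let $w^+$ be the next iterate. Then $\nabla F_n(w)-\nabla F_n(w^*)=H_nu$, where $H_n=\int_0^1\nabla^2F_n(w^*+tu)\,dt$. Put $h=\langle u,\bar Hu\rangle/|u|^2\ge\mu$. Integrating the inequality that defines $\kappa$ gives $\operatorname{sd}(H_nu)\le\kappa h|u|$. Also,
$$|u-\eta\bar Hu|\le(1-2\eta h+\eta^2Lh)^{1/2}|u|\le\big(1-\eta h(1-\eta L/2)\big)|u|.$$
By Lemma 2 and Minkowski's inequality over the coordinates,
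$$|w^+-w^*|\le|u-\eta\bar Hu|+\eta\theta\operatorname{sd}(H_nu)\le(1-\eta h\gamma/2)|u|\le\rho|u|,\tag{1}$$
where $\rho=1-\gamma^2\mu/(2L)$. This proves convergence, and hence uniqueness.

Comparing each coordinate with its nearest point of $\mathcal P$ in Lemma 2 gives $|w^+-w|\le(2+\eta+\eta\theta)r(w)$. Together with (1), this yields
$$|w-w^*|\le\frac{2+\eta+\eta\theta}{1-\rho}\,r(w).$$

Errors of norm at most $e$ in the reported gradients add at most $\eta(1+\theta)e$ to (1). Their accumulated effect is at most $2(1+\theta)e/(\gamma\mu)$. Start at $0$, and choose $e$ to make this equal to $\xi/2$. The iterates stay within distance $2$ of $w^*$, so all gradients have norm at most $1+2L$. Rounding a gradient to an $e$-net of that ball costs $O(d\log(1/\xi))$ bits, and $O(\log(1/\xi))$ rounds suffice.

The statement for $\mathcal H^\varepsilon$ follows from the bound on its index. ∎

### 4.2 Well-Posed Problems Above the Threshold

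Assume now that $\theta\kappa\ge1$. We first build a *switch*, a problem of constant size with two invariant predictors. Many switches side by side have exponentially many invariant predictors. We then add weakly coupled *comparators* that rule out all but one.

Below, $e_1$ is the first basis vector. The constants $C$ may change from line to line.

**Lemma 3 (Switch and comparator).** For some $b$, the class $\mathcal H^{2\varepsilon/3}$ contains tuples $P$ and $J$ of $b\times b$ matrices with these properties.

1. There are quadratics $G_n$ with Hessians $P_n$, and a unit vector $u$, such that both $0$ and $2u$ are invariant predictors of $(G_n)$. Moreover, $G_n(0)=0$ and $G_n(2u)$ does not depend on $n$.
2. The entry $(J_n)_{11}$ does not depend on $n$. For every nonempty $S\subset\{2,\dots,b\}$,
$$(J_1)_{SS}^{-1}(J_1)_{S1}\ne(J_2)_{SS}^{-1}(J_2)_{S1}.$$

*Proof.* Subtracting $(\varepsilon/3)I$ from every matrix multiplies the ratio defining $\kappa$ by at least $L/(L-\varepsilon/3)$. So there are $H\in\mathcal H^{\varepsilon/3}$ and a unit vector $u_0$ such that $h=\langle u_0,\bar Hu_0\rangle$ and $s=\operatorname{sd}(H_nu_0)$ satisfy $\theta s\ge h$.

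Replace $H_n$ by $\bigoplus_\pi H_{\pi(n)}$, where $\pi$ ranges over all permutations of the clients. Replace $u_0$ by $(u_0,\dots,u_0)/\sqrt{N!}$. This preserves $h$ and $s$. Take further direct sums, padding $u_0$ with zeros, until the dimension $b$ is at least $N!+N$.

Now $\langle u_0,H_nu_0\rangle=h$ for every $n$. The vectors $H_nu_0-hu_0$ have a permutation-invariant Gram matrix, which must be
$$\alpha_0\mathbf 1\mathbf 1^\top+\frac{N}{N-1}s^2\,\Pi,\qquad \alpha_0\ge0,\quad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}N.\tag{2}$$

Choose $g\in K$ with $|\bar g|=h$ and $\operatorname{sd}(g)=h/\theta$. In $\mathbb R^{N!}$, define
$$f=-\frac{\operatorname{sign}(\bar g)}{\sqrt{N!}}\mathbf 1,\qquad q_n=-\frac{(g_{\pi(n)})_\pi}{\sqrt{N!}} .$$
Then $|f|=1$ and $\langle f,q_n\rangle=h$. The vectors $q_n-hf$ have Gram matrix $\frac N{N-1}(h/\theta)^2\Pi$. Since $h/\theta\le s$, subtracting this from (2) leaves a positive semidefinite matrix. That matrix is the Gram matrix of some $p_1,\dots,p_N\in\mathbb R^{b-N!}$.

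Put $u=f\oplus0$. The families $(u_0,H_1u_0,\dots,H_Nu_0)$ and $(u,q_1\oplus p_1,\dots,q_N\oplus p_N)$ have the same Gram matrix, so an orthogonal map takes the first to the second. Conjugating $H$ by this map gives a tuple $P$ with $P_nu=q_n\oplus p_n$.

Fix $g^\circ$ in the interior of $K$ and a large $R$. Define $G_n$ by its Hessian $P_n$ and by
$$G_n(0)=0,\qquad\nabla G_n(0)=(-2q_n)\oplus(Rg_n^\circ\mathbf 1).$$
At $0$, the client gradients lie in $K$ at every coordinate. At $2u$, they vanish on the first block. On the second block the weights are zero, and the client gradients are $Rg^\circ+2(p_{n,j})_n$, which lies in $K$ for large $R$. Finally, $G_n(2u)=-2h$.

To obtain $J$, rotate $H$ so that $u_0=e_1$. Then perturb the off-diagonal entries in the first row and column of $H_1$, symmetrically and slightly. Each set $S$ forbids only a proper affine subspace of perturbations. ∎

The next lemma is proved in Appendix A.

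**Lemma 4 (Local error bounds).** There is a constant $C$ with the following properties.

1. The set $V$ of invariant predictors of $(G_n)$ is finite. The residual $r^G$ of this problem satisfies $\operatorname{dist}(y,V)\le Cr^G(y)$ for all $y$.
2. For $t\in\mathbb R^N$, let $r(z;t)$ be the residual of the losses $\frac12|z-t_ne_1|_{J_n}^2$, where $|v|_J^2=\langle v,Jv\rangle$. Every $(z,t)$ satisfies at least one of
$$\text{(A)}\ \ \max_n|z-t_ne_1|\le Cr(z;t),\qquad\text{(B)}\ \ |z|+|t|\le C\big(r(z;t)+\operatorname{sd}(t)\big).$$

Give client 1 a matrix $A_1\in\mathbb R^{m\times bk}$ and a vector $a_1\in\mathbb R^m$. Give all other clients the same pair $(A_n,a_n)=(A_2,a_2)$. Put $M=A_1-A_2$. We call this system **$(C_0,c_0)$-robust**, with solution $y^*\in V^k$, if:

- $|A_1|,|A_2|\le C_0$;
- $A_1y^*+a_1=A_2y^*+a_2=\zeta$ for some $\zeta\in[0,1]^m$;
- for every $v\in V^k$, and every set $T$ of rows omitting at most $c_0|v-y^*|^2$ rows,
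$$|(M(v-y^*))_T|\ge c_0|v-y^*|.$$

For $w=(y,z)\in(\mathbb R^b)^k\times(\mathbb R^b)^m$, define
$$F_n(y,z)=\sum_{i\le k}G_n(y_i)+\frac12\sum_{i\le m}|z_i-t_{n,i}e_1|_{J_n}^2,\qquad t_n=\mathbf 1+\sigma(A_ny+a_n).\tag{3}$$
Each client can form its loss from its own pair.

**Lemma 5 (Embedding).** There are $\sigma>0$ and $\Lambda$, independent of $k$ and $m$, such that the following holds for every $(C_0,c_0)$-robust system. Problem (3) is in $\mathcal H^\varepsilon$. The point $w^*=(y^*,z^*)$, with $z_i^*=(1+\sigma\zeta_i)e_1$, is an invariant predictor. Moreover, $|w-w^*|\le\Lambda r(w)$ for all $w$.

*Proof.* The constants $C$ in this proof do not depend on $\sigma\le1$. The Hessians are within $C\sigma$ of a direct sum of copies of $P$ and $J$, so they lie in $\mathcal H^\varepsilon$ for small $\sigma$. At $w^*$ the second sum in (3) and its gradient vanish, so $w^*$ is an invariant predictor.

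Fix $w$, and write $r=r(w)$ and $D=|y-y^*|$. Let $r_i$ be the residual of block $z_i$, so that $\sum_ir_i^2\le r^2$. Put
$$\Delta_i=\max_n|t_{n,i}-1-\sigma\zeta_i|.$$
Then $\sum_i\Delta_i^2\le C\sigma^2D^2$ and $\operatorname{sd}(t_{\cdot,i})\le\Delta_i$. In both cases of Lemma 4,
$$\max_n|z_i-t_{n,i}e_1|\le C(r_i+\Delta_i).\tag{4}$$
The second sum in (3) therefore contributes at most $C\sigma(r+\sigma D)$ to each client's gradient in $y$. The residual is Lipschitz in the gradients. Part 1 of Lemma 4, applied to every switch, then gives $v\in V^k$ with
$$|y-v|\le C(r+\sigma^2D).$$

Suppose that $r<\sigma^2D$. For small $\sigma$ we have $|y-v|\le C\sigma^2D\le D/2$, so $|v-y^*|\ge D/2$.

Let $T$ be the set of comparators satisfying (A). For $i\notin T$, case (B) gives
$$1\le|t_{1,i}|+\Delta_i\le C(r_i+\Delta_i).$$
Summing the squares shows that $T$ omits at most $C\sigma^2D^2$ rows. For small $\sigma$ this is at most $c_0|v-y^*|^2$.

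For $i\in T$ we have $|t_{1,i}-t_{2,i}|\le Cr_i$. Since $t_1-t_2=\sigma M(y-y^*)$, robustness gives
$$\frac{c_0D}2\le|(M(v-y^*))_T|\le\frac{Cr}\sigma+2C_0|y-v|\le C\sigma D .$$
This is impossible for small $\sigma$. Hence $D\le r/\sigma^2$. By (4), $|z-z^*|\le C(r+\sigma D)$, which completes the proof. ∎

Both $|w^*|$ and $|\nabla F_n(w^*)|$ are $O(\sqrt{k+m})$. Replace $F_n(w)$ by $F_n(Zw)/Z^2$, with $Z=C\sqrt{k+m}$. This normalizes the problem and changes neither the Hessians nor $\Lambda$.

### 4.3 The Communication Bound

We hide the settings of the switches in a random system. Draw, independently:

- $x$ uniformly from $\{\pm1\}^k$, and $\zeta$ uniformly from $[0,1]^m$;
- $A_1$ and $A_2$ with i.i.d. $\mathcal N(0,1/k)$ entries.

Set $y(x)=((1+x_i)u)_{i\le k}\in V^k$ and $a_n=\zeta-A_ny(x)$. Let $\nu$ be the law of $\omega=(x,\zeta)$. Given $\omega$, the inputs $(A_1,a_1)$ and $(A_2,a_2)$ are independent and identically distributed.

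Let $\mathcal B\subset\mathbb R^m$ be the ball of radius $5\sqrt m$. Its volume is at most $(50\pi e)^{m/2}\le e^{4m}$. Since $|y(x)|^2\le4k$, Gaussian concentration gives $\Pr(a_n\notin\mathcal B)\le e^{-m/2}$.

For a set $\mathcal A$ of inputs, put
$$p_\omega(\mathcal A)=\Pr\big((A_1,a_1)\in\mathcal A,\ a_1\in\mathcal B\mid\omega\big).$$
Let $\lambda$ be the reference law under which $A$ is Gaussian as above and $a$ is independently uniform on $\mathcal B$.

**Lemma 6 (Mixing).** Let $k\ge16$ and $\ell=\lfloor k/8\rfloor$. For all measurable $\mathcal A$ and $E\subset\{\pm1\}^k\times[0,1]^m$,
$$\int_Ep_\omega(\mathcal A)\,d\nu\le e^{4m}\,\lambda(\mathcal A)^{1-1/\ell}\,\big(\nu(E)+e^{-k/16}\big).$$

*Proof.* We first show that, for any fixed subspace $W$ of dimension less than $\ell$,
$$\Pr_x\big(\operatorname{dist}(y(x),W)^2<k/2\big)\le e^{-k/16}.\tag{5}$$
The contraction $y\mapsto(\langle u,y_i\rangle)_i$ sends $y(x)$ to $\mathbf 1+x$. Let $\Pi'$ be the orthogonal projection onto the span of $\mathbf 1$ and the image of $W$. Its rank is at most $\ell$, and $\operatorname{dist}(y(x),W)^2\ge k-|\Pi'x|^2$. For a standard Gaussian vector $g$,
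$$\mathbb E_xe^{|\Pi'x|^2/4}=\mathbb E_g\mathbb E_xe^{\langle\Pi'g,x\rangle/\sqrt2}\le\mathbb E_ge^{|\Pi'g|^2/4}\le2^{\ell/2}.$$
Markov's inequality bounds the probability in (5) by $2^{\ell/2}e^{-k/8}\le e^{-k/16}$.

Now define $\varphi(A,a)=\Pr_x\big((x,Ay(x)+a)\in E\big)$. Changing variables from $\zeta$ to $a$ gives
$$\int_Ep_\omega(\mathcal A)\,d\nu=\operatorname{vol}(\mathcal B)\;\mathbb E_\lambda[\mathbf 1_{\mathcal A}\,\varphi].$$

Fix $a$, and draw independent copies $x^1,\dots,x^\ell$ of $x$. Then $\mathbb E_A\varphi^\ell$ is the probability that $(x^i,Ay(x^i)+a)\in E$ for every $i$.

Condition on $x^1,\dots,x^{i-1}$, and on the restriction of $A$ to $W=\operatorname{span}\{y(x^j):j<i\}$. This determines the first $i-1$ events. If $\operatorname{dist}(y(x^i),W)^2\ge k/2$, then $Ay(x^i)+a$ is conditionally Gaussian with covariance at least $I/2$. Its density is therefore at most $1$, so the $i$-th event has probability at most the volume of the section of $E$ at $x^i$. These volumes average to $\nu(E)$.

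By (5), the $i$-th event has conditional probability at most $\nu(E)+e^{-k/16}$. Thus
$$(\mathbb E_\lambda\varphi^\ell)^{1/\ell}\le\nu(E)+e^{-k/16},$$
and Hölder's inequality finishes the proof. ∎

**Proposition 7 (The switches cannot be guessed).** Fix $\alpha\in(0,1/4]$, and let $m=\lceil\alpha^2k/100\rceil$. For large $k$, any two-party protocol of cost $B\le\alpha^2k^2/100$, with output $\hat x\in\{\pm1\}^k$, satisfies
$$\Pr(\langle\hat x,x\rangle\ge\alpha k)\le e^{-\Omega(k)}.$$

*Proof.* We may fix the protocol's randomness and pad its transcripts to length $B$. The input pairs consistent with a transcript prefix $\pi$ form a rectangle $\mathcal A^1_\pi\times\mathcal A^2_\pi$. Define
$$\lambda_\pi^n=\max\{\lambda(\mathcal A_\pi^n),2^{-B}\},\qquad R_\pi^n(\omega)=\frac{p_\omega(\mathcal A_\pi^n)}{\lambda_\pi^n}.$$
The rectangles at a given depth $t$ are disjoint, and there are at most $2^B$ of them. Hence
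$$\sum_{|\pi|=t}\lambda_\pi^1\lambda_\pi^2\le2.\tag{6}$$
By conditional independence,
$$\Pr(a_1,a_2\in\mathcal B,\ \pi\text{ is reached},\ \omega\in E)=\lambda_\pi^1\lambda_\pi^2\int_ER_\pi^1R_\pi^2\,d\nu.\tag{7}$$

Put $\Gamma=e^{\alpha^2k/8}$. Our choices give $e^{4m}2^{B/\ell}\le\Gamma/2$ for large $k$. Apply Lemma 6 to $E=\{R_\pi^n>\Gamma\}$, and use $\Gamma\nu(E)\le\int_ER_\pi^n\,d\nu$:
$$\int_ER_\pi^n\,d\nu\le\frac\Gamma2\big(\nu(E)+e^{-k/16}\big)\le\frac12\int_ER_\pi^n\,d\nu+\frac\Gamma2e^{-k/16}.$$
The integral is finite, so
$$\int_{\{R_\pi^n>\Gamma\}}R_\pi^n\,d\nu\le\Gamma e^{-k/16}.\tag{8}$$

Initially both ratios are at most $1$, and each transmitted bit changes only one of them. When one first exceeds $\Gamma$, the other is still at most $\Gamma$. By (6)–(8), the probability that $a_1,a_2\in\mathcal B$ and some ratio ever exceeds $\Gamma$ is at most $4B\Gamma^2e^{-k/16}$.

Otherwise, both ratios are at most $\Gamma$ at the final transcript. That transcript fixes $\hat x$, and Hoeffding's inequality gives $\nu(\langle\hat x,x\rangle\ge\alpha k)\le e^{-\alpha^2k/2}$. By (6) and (7), this case contributes at most $2\Gamma^2e^{-\alpha^2k/2}$. In total,
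$$\Pr(\langle\hat x,x\rangle\ge\alpha k)\le2e^{-m/2}+4B\Gamma^2e^{-k/16}+2e^{-\alpha^2k/4}.$$
Since $\Gamma^2\le e^{k/64}$, every term is exponentially small. ∎

*Proof of Theorem 1(b).* Take $\alpha=1/4$ and $d=b(k+m)$, so that $m\ge\beta k$ with $\beta=1/1600$.

*The system is robust.* With probability at least $1-2e^{-k/2}$, both matrices have norm at most $C_0=2+\sqrt b$. Fix $v\in V^k\setminus\{y(x)\}$ and a set $T$ of at least $m/2$ rows. The matrix $M$ is independent of $x$, so $(M(v-y(x)))_T$ has i.i.d. centered Gaussian entries of variance $2|v-y(x)|^2/k$. For small $c_0$, the chi-square lower tail gives
$$\Pr\big(|(M(v-y(x)))_T|<c_0|v-y(x)|\big)\le(ec_0^2/\beta)^{m/4}.$$
There are at most $2^m|V|^k$ pairs $(v,T)$. Choose $c_0$ so small that the union bound is at most $e^{-k}$, and that $c_0k\operatorname{diam}(V)^2\le m/2$. The system is then $(C_0,c_0)$-robust with probability $1-e^{-\Omega(k)}$. On this event, the normalized problem (3) is $\Lambda$-well-posed by Lemma 5.

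*The problem is a Gaussian regression.* The normalized losses are bounded below by a constant independent of $k$. Choose a common constant $c_1$ such that $F_n+c_1\ge1$. There is then a centered Gaussian pair $(X,Y)$, determined by client $n$'s own input and with bounded covariance, for which
$$\tfrac12\mathbb E(Y-\langle w,X\rangle)^2=F_n(w)+c_1 .$$
The gradient at $w^*$ vanishes on the support of $w^*$. So the noise $Y-\langle w^*,X\rangle$ is independent of the features in that support. Its variance is $2(F_n(w^*)+c_1)$, which does not depend on $n$ by Lemma 3.

*The reduction.* Let one party simulate client 1, and let the other simulate the remaining clients. Extend the protocol arbitrarily to invalid inputs. Undo the normalization of the estimate, and put $\hat x_i=\operatorname{sign}(\langle u,\hat y_i\rangle-1)$, breaking ties arbitrarily. Each wrong sign contributes at least $1$ to $|\hat y-y(x)|^2$.

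If the cost is at most $cd^2$ for a small $c$, Proposition 7 gives at least $3k/8$ wrong signs with probability $1-e^{-\Omega(k)}$. The normalized error is then at least $\sqrt{3k/8}/Z$, which is bounded below by a positive constant. Averaging over the random system yields a fixed problem with the stated failure probability. ∎

Part (c) uses the same embedding and is proved in Appendix B.

## 5 Evaluating the Threshold

### 5.1 Sign Agreement

If at least a fraction $p$ of the entries of $g$ lie weakly on each side of zero, Cantelli's inequality gives
$$|\bar g|\le\sqrt{(1-p)/p}\;\operatorname{sd}(g).\tag{9}$$
For $p\le1/2$ with $pN$ an integer, a vector of $pN$ zeros and $(1-p)N$ ones attains equality. Hence
$$\theta(K_\tau)=\sqrt{\frac{1+\tau}{1-\tau}}.$$

**Bounded condition number.** Let $\mathcal H$ contain all tuples with eigenvalues in $[\mu,L]$, where $\mu<L$. For a unit vector $u$, put $h=\langle u,\bar Hu\rangle$. The inequalities $(LI-H_n)(H_n-\mu I)\succeq0$ and $|\bar Hu|\ge h$ give
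$$\operatorname{sd}(H_nu)^2\le(L-h)(h-\mu).$$
Equality holds for $H_n=\mu I+(L-\mu)v_nv_n^\top$, with $v_n=u\cos\phi+f_n\sin\phi$ and unit vectors $f_n\perp u$ that sum to zero. Maximizing over $h$ gives $\kappa=(L-\mu)/(2\sqrt{L\mu})$.

**Similar Hessians.** Let $\mathcal H$ be defined by $\mu_0I\preceq\bar H\preceq L_0I$ and $|H_n-\bar H|\le\delta$, where $0<\delta<\mu_0<L_0$. Then $\kappa\le\delta/\mu_0$. Equality holds for $H_n=\mu_0I+\delta Q_n$, where the $Q_n$ are planar reflections that sum to zero.

| Assumption on the Hessians | $\theta\kappa<1$ exactly when | Example with $\tau=0.4$ |
|---|---|---|
| Eigenvalues in $[\mu,L]$ | $\big(\frac{L-\mu}{L+\mu}\big)^2<\frac{1-\tau}2$ | $L/\mu<3.42\ldots$ |
| $\delta$-similar | $\frac{\delta}{\mu_0}<\sqrt{\frac{1-\tau}{1+\tau}}$ | $\delta/\mu_0<0.654\ldots$ |

The second row places no restriction on the condition number. If either inequality is strictly reversed, the hard problems lie in the class itself: apply Theorem 1 to a slightly smaller class.

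For example, take two clients whose spurious gradients have opposite signs. The worst-case communication jumps from linear to quadratic as $L/\mu$ crosses $3+2\sqrt2$.

### 5.2 Partial Participation

DMA needs only enough clients to witness the disagreement.

**Proposition 8 (Sampled clients).** Let a problem in $\mathcal H$ have an invariant predictor $w^*$ for $K_\tau$, and put $G^2=\frac1N\sum_n|\nabla F_n(w^*)|^2$. Fix $\tau'\in(\tau,1)$. In each round, sample $Q\ge1+2/(\tau'-\tau)$ clients uniformly with replacement. Run DMA with parameter $\theta'=\sqrt{(1+\tau')/(1-\tau')}$. If $\gamma=1-(\theta'+Q^{-1/2})\kappa>0$ and $\eta=\gamma/L$, then
$$\big(\mathbb E|w_t-w^*|^2\big)^{1/2}\le\Big(1-\frac{\gamma^2\mu}{2L}\Big)^t|w_0-w^*|+\frac{3G}{\gamma\mu}\,e^{-(Q-1)(\tau'-\tau)^2/16}.$$

*Proof.* Condition on the current iterate, and use the notation of (1). The sample mean of the vectors $H_nu$ is at $L^2$ distance $\operatorname{sd}(H_nu)/\sqrt Q$ from $\bar Hu$. Their sample standard deviation has $L^2$ norm at most $\operatorname{sd}(H_nu)$. So (1) holds in $L^2$, with the present $\gamma$, up to one additional term. That term is the norm of the displacement $\Delta$ that the sampled rule would cause at $w^*$ itself.

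If $g_j(w^*)=0$, then $\Delta_j=0$. Otherwise $w_j^*=0$. In that case, (9) gives $\Delta_j=0$ whenever each weak sign occurs at least $(1-\tau')Q/2$ times in the sample. Let $\mathcal E_j$ be the event that this fails. For sampled clients $n_1,\dots,n_Q$,
$$\Delta_j^2\le\frac{\eta^2}Q\sum_{i\le Q}\big(\partial_jF_{n_i}(w^*)\big)^2\,\mathbf 1_{\mathcal E_j}.$$
Given $n_i$, the event $\mathcal E_j$ forces one of the two sign frequencies among the other $Q-1$ samples to fall at least $(\tau'-\tau)/4$ below its mean. This step uses the lower bound on $Q$. Hoeffding's inequality now gives
$$\mathbb E|\Delta|^2\le2\eta^2G^2e^{-(Q-1)(\tau'-\tau)^2/8}.$$
Minkowski's inequality and summation of the geometric series complete the proof. ∎

When $\theta(K_\tau)\kappa<1$, the hypotheses hold for $\tau'$ close to $\tau$ and large $Q$. For bounded $G$ and initial error, accuracy $\xi$ then takes $O(\log^2(1/\xi))$ client contacts in total. The constant depends on neither $d$ nor $N$.

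## 6 Conclusion

For strongly convex losses under Assumptions 1 and 2, the masking hypothesis has an exact range of validity. Below $\theta\kappa=1$, one mask learns the invariant predictor with communication linear in $d$. At or above it, any enlargement of the class contains well-posed problems that require quadratic communication from every protocol. Up to that enlargement, no more elaborate aggregation method can extend the range of assumptions under which invariance is cheap to learn.

The lower bounds are worst-case statements, and their constants are not optimized. The results do not cover learned representations, assumptions on curvature that depend on the basis, or spurious gradients that are identical across clients. Finding the corresponding thresholds in those settings remains open.

## Appendix

### A. Local Error Bounds

*Proof of Lemma 4.* Let $F$ be a strongly convex quadratic with Hessian $H$, and let $y^S$ minimize it over vectors supported on $S$. Since $\nabla_SF(y)=H_{SS}(y-y^S)_S+H_{SS^c}y_{S^c}$, we have
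$$|y-y^S|\le C\big(|\nabla_SF(y)|+|y_{S^c}|\big).\tag{10}$$
There are finitely many sets $S$, so it suffices to treat each $r_S$ separately.

*Part 1.* Apply (10) to $G_1$. Every invariant predictor equals some $y^S$, so $V$ is finite. Moreover $|y-y^S|\le Cr_S(y)$. Since $r_S$ is Lipschitz, it follows that $r_S(y^S)\le Cr_S(y)$.

If $r_S(y^S)=0$, then $y^S\in V$ and the bound follows. Otherwise $r_S$ is bounded below by a positive constant. Since $0\in V$, we then have
$$\operatorname{dist}(y,V)\le|y-y^S|+|y^S|\le Cr_S(y).$$

*Part 2.* If $1\in S$, then client $n$'s minimizer on $S$ is $t_ne_1$, and (10) gives (A).

Suppose $1\notin S$. The function $r_S(z;t)+\operatorname{sd}(t)$ is continuous and positively homogeneous in $(z,t)$. By compactness, (B) follows if it vanishes only at the origin. At a zero, all $t_n$ equal some $t_0$, and $z$ is supported on $S$.

- If $S\ne\emptyset$, then $z_S=t_0(J_n)_{SS}^{-1}(J_n)_{S1}$ for every $n$. Lemma 3 forces $t_0=0$, and then $z=0$.
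- If $S=\emptyset$, then $z=0$. The client gradients at the first coordinate form the constant vector $-t_0(J_1)_{11}\mathbf 1$. This vector lies in $K$ only when $t_0=0$. ∎

### B. Computational Hardness

We use the following result. It was stated as Hypothesis 1 by Friggstad et al. (2019) and proved by Paradise (2020).

**Theorem (Stable SAT).** There is $s_0>0$ such that every language in NP has a randomized polynomial-time reduction to CNF formulas of bounded clause width and bounded variable occurrence, with these properties.

- For a no-instance, every assignment violates at least an $s_0$ fraction of the clauses.
- For a yes-instance, with at least inverse-polynomial probability, the formula has a unique satisfying assignment, and every assignment at relative Hamming distance $\delta$ from it violates at least an $s_0\delta$ fraction of the clauses.

*Proof of Theorem 1(c).* The set $V$ is finite and has at least two elements. Choose an affine function $\phi$ that is injective on $V$ and whose two smallest values on $V$ are $0$ and $1$.

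Use one switch $y_i$ for each variable. Use one switch $y_{c,\chi}$ for each clause $c$ and each assignment $\chi$ to its variables that satisfies it. For every clause, impose the equations
$$\sum_\chi\phi(y_{c,\chi})=1,\qquad \phi(y_i)=\sum_{\chi:\chi_i=1}\phi(y_{c,\chi})\quad\text{for each variable }i\text{ of }c.$$
Write these as $A_1y+a_1=0$, and take $A_2=0$ and $a_2=0$. Every row and column of $A_1$ has boundedly many nonzero entries, each bounded, so $|A_1|$ is bounded.

Consider a formula with the stability property in the theorem. Every variable occurs in some clause, by uniqueness. Thus $k$, $m$ and the number of variables are all of the order of the number of clauses. The satisfying assignment gives a solution $y^*\in V^k$.

Let $v\in V^k$ violate $q$ equations. Each violation has magnitude at least a constant $c_2>0$, because $V$ is finite and the equations have bounded length. If all equations of a clause hold, then exactly one $\phi(v_{c,\chi})$ equals $1$ and the others vanish. In that case $\phi(v_i)=\chi_i$ for each variable of the clause.

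The Boolean assignment $\mathbf 1[\phi(v_i)\ge1]$ therefore violates at most $q$ clauses. By stability, it differs from the satisfying assignment in $O(q)$ variables. Only $O(q)$ clauses contain such a variable or have a violated equation. On the switches of every other clause, $v$ agrees with $y^*$. Hence
$$|v-y^*|^2\le Cq .$$
For small $c_0$, omitting $c_0|v-y^*|^2$ rows leaves at least $q/2$ violated equations. Their contribution to $|M(v-y^*)|^2$ is at least $c_2^2q/2\ge c_0^2|v-y^*|^2$. So the system is robust, and Lemma 5 produces a $\Lambda$-well-posed normalized problem.

Given an estimate with error at most $\xi$, undo the normalization and round each switch to its nearest point of $V$. The resulting assignment is wrong on an $O(\xi^2)$ fraction of the variables. By bounded occurrence, it violates less than an $s_0$ fraction of the clauses when $\xi$ is small. This can be checked directly, and it cannot happen for a no-instance.

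Running the supposed algorithm with a time limit, and repeating the reduction polynomially often, therefore decides the language with bounded error. The finitely many real constants in the construction can be supplied to the required precision as polynomial advice. Thus $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎
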